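# Decisive Experts Are Slow to Hand Over: Minimax Label Complexity in Collaborative Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative Bayesian optimisation, an expert accepts or rejects candidate points until a model of the expert is reliable enough to take over. We ask how the cost of this handover depends on the expert's decisiveness, measured by the kernel norm $B$ of the logit of their labels. Existing guarantees treat $B$ as a constant and hide factors exponential in it. We determine the minimax number of labels needed to predict the rejection probability within $\tau$, up to logarithmic factors, for linear, squared exponential and Matérn kernels. (1) Price of decisiveness: for smooth kernels in dimension $d$, handover costs $B^{(d+1)/2}/\tau$ labels beyond the usual estimation cost. Smoothness beyond two derivatives does not reduce this term. (2) Every sufficiently decisive expert incurs this price when candidates arrive best first, although the labels are then almost noiseless. (3) Value of an interview: if the expert can be questioned at arbitrary points, the term falls to $B^{d/2}/\tau$, and it disappears for the linear kernel.

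## 1 Introduction

Bayesian optimisation (BO) is increasingly run with a human expert who screens its proposals. Xu, Adachi, Jones and Osborne [1] model this expert as rejecting a point $x$ with probability $S(g(x))$, where $S$ is the sigmoid and $g$ lies in a ball of a reproducing kernel Hilbert space (RKHS). Their algorithm, COBOL, requests a label only where its model of $g$ is uncertain. Its *handover guarantee* bounds the number of requests, polylogarithmically in the horizon for the linear and squared exponential (SE) kernels.

Their running example has an accuracy coefficient that multiplies $g$. Raising it makes the labels more consistent and increases the norm $B$ of $g$. **Can a more decisive expert leave earlier, or must they stay longer?**

Cleaner labels suggest an earlier handover. The constants hidden in [1], which grow exponentially in $B$, suggest a far later one. A grid with independent estimates gives an intermediate bound of about $(B/\tau)^d\tau^{-2}$ for Lipschitz logits, but ignores most of the kernel's structure. We find the correct rate.

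**Contributions.**

1. **Minimax handover cost.** We give a rule and a lower bound that match, up to logarithms, jointly in $B$ and $\tau$ (Thm. 4.1). The price of decisiveness is the same for the linear kernel, the SE kernel and all Matérn kernels with $\nu>2$.
2. **Expert-wise bounds.** The lower bound holds for each decisive expert individually (Thm. 4.2). For the linear and SE kernels, we also determine the cost at every amplitude of $g$ (Thm. 4.3).
3. **Interviews.** We determine the cost when labels need not be taken at the optimiser's candidates (Thm. 4.4).

## 2 Problem Statement

**Expert labelling model.** Let $\mathcal X=[0,1]^d$ and $S(u)=1/(1+e^{-u})$. Write $P_u(1)=S(u)$ and $P_u(0)=S(-u)$. The label $1$ means 'reject'.

**Assumption 2.1.** Given the past, a label requested at $x$ has law $P_{g(x)}$. The unknown function $g$ belongs to $\mathcal B=\{g:\|g\|_k\le B\}$.

**Assumption 2.2.** The kernel $k$ is one of the following:

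- linear, $(1+x^\top x')/(1+d)$;
- SE, $\exp(-|x-x'|^2/2\ell^2)$;
- Matérn with unit variance and smoothness $\nu\in(0,\infty)\setminus\{1,2\}$.

**Handover rules.** An optimiser produces a possibly infinite *stream* of candidates $x_1,x_2,\ldots$. As in the handover analysis of [1], the stream is arbitrary: it may depend on $g$ and on the whole past. At each candidate, a *rule* either asks for one label or answers with a number $\hat p_t$.

**Definition 2.3.** A rule is *reliable* if, for every $g\in\mathcal B$ and every stream, with probability at least $1-\delta$ all its answers satisfy $|\hat p_t-S(g(x_t))|\le\tau$. It *hands over within $Q$ labels*, for a given expert and stream, if it asks at most $Q$ times with probability at least $1-\delta$. We write $Q^\star$ for the least $Q$ that a reliable rule achieves for all experts and streams.

**Remark 2.4 (Choice of scale).** COBOL's query test certifies the logit $g(x_t)$. Certifying the logit within $\gamma\le1$ can require order $e^B\gamma^{-2}$ labels at a single point (App. C.1). The expert's behaviour depends on $g$ only through $S(g)$, so we certify that quantity.

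**Notation.** Positive constants $c,C,B_0$ depend only on $d$ and the kernel, unless stated otherwise, and may change between lines. Throughout, $B\ge B_0$, $0<\tau\le1/8$ and $e^{-B}\le\delta\le1/8$. Let $\beta=\min\{\nu,2\}$ for Matérn kernels and $\beta=2$ otherwise. Define

$$
m=\max\Big\{\frac d\beta,\;1+\frac{d-1}\beta\Big\},\qquad
E=\begin{cases}\tau^{-2}(B/\tau)^{d/\nu}&\text{Matérn},\\ \tau^{-2}&\text{linear, SE}.\end{cases}
$$

Let $\Lambda_0=\log(B/\tau)$ and $\Lambda=\log(B/(\tau\delta))$. Let $p=4d+1$ for the SE kernel and $p=1$ otherwise.

## 3 Certificates for the Expert Model

We use two certificates. The first estimates $g$ where the expert hesitates. The second establishes that the expert is almost sure, without estimating $g$.

### 3.1 Where the Expert Hesitates: Local Likelihood Ratios

Partition $\mathcal X$ into $J$ *fine cubes*, and let $V$ be a space of polynomials of dimension $D$. Set $\epsilon=\tau/(48D)$. For each fine cube $I$, App. A.1 constructs a finite set $\mathcal N_I\subset V$ of functions bounded by $B+1$ on $I$, with $\log|\mathcal N_I|\le CD\Lambda_0$. Every $g\in\mathcal B$ is within $\epsilon$ of some $q_I^*\in\mathcal N_I$ on $I$. The parameters satisfy

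$$J\le C\tau^2E,\qquad D^4\Lambda_0\le C\Lambda_0^p. \tag{1}$$

To compare $q,q'\in\mathcal N_I$ on a label $y_s$ at $x_s\in I$, move the numbers $q(x_s)$ and $q'(x_s)$ towards each other by $\epsilon$ each, stopping if they meet. Call the results $u$ and $u'$, and put

$$
R_s(q,q')=\tfrac12\log\frac{P_{u'}(y_s)}{P_u(y_s)},\qquad H_s(q,q')=1-\sum_{y}\sqrt{P_u(y)P_{u'}(y)}.
$$

Let $\alpha=\log(4\sum_I|\mathcal N_I|/\delta)\le CD\Lambda$. Discard $q$ as soon as $\sum_sR_s(q,q')\ge\alpha$ for some $q'\in\mathcal N_I$, where the sum runs over the labels in $I$. The remaining functions are the *survivors*.

**Lemma 3.1 (Local confidence sets).** With probability at least $1-\delta/4$, at all times and in all fine cubes, $q_I^*$ survives and every survivor $q$ satisfies $\sum_sH_s(q_I^*,q)\le2\alpha$.

### 3.2 Where the Expert Is Sure: Accounts on Balls

The exponent $m$ comes from the following geometric fact.

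**Lemma 3.2 (One-sided cover).** There is a family $\mathcal A$ of at most $CB^m$ subsets of $\mathcal X$ with the following property. For every $g\in\mathcal B$ and $x\in\mathcal X$, some $A\in\mathcal A$ contains $x$ and satisfies $\sup_Ag\le g(x)+1$.

For smooth kernels, small cubes would give $B^d$ sets. We instead use large overlapping balls, each of which serves many points near its boundary.

Each pair $(A,b)\in\mathcal A\times\{0,1\}$ has an *account*, with initial balance zero. A label at a point of $A$ may be booked to this account **before it is revealed**. The balance then changes by $\theta-\mathbf 1\{y\ne b\}$, where $\theta=\tau/5$. The account is *cleared*, and receives no more labels, once its balance reaches $\alpha'=\log(8|\mathcal A|/\delta)$.

**Lemma 3.3 (Cleared accounts).** With probability at least $1-\delta/4$, the following holds at all times and for all $x,b$. If every account $(A,b)$ with $x\in A$ is cleared, then $|b-S(g(x))|\le\tau$.

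The three lemmas are proved in App. A.

## 4 Algorithm and Theoretical Guarantees

### 4.1 Booking Labels by Weighted Voting

A large ball may contain both accepted and rejected points, and one contrary label cancels about $1/\theta$ agreeing ones. We therefore guess each label before booking it. Reliability does not depend on the quality of these guesses.

Partition $\mathcal X$ into *coarse cubes* of side $r\asymp B^{-1/\beta}$, specified in App. A.1. Each carries at most $(CB)^{d+1}$ affine *voters*, such that every $g\in\mathcal B$ is within $1$ of some voter on that cube.

Let $L=\log(20/\theta)$. At $x$, a voter $q$ votes $1$ if $q(x)\ge L+1$, votes $0$ if $q(x)\le-L-1$, and otherwise votes to pass. A vote $b\in\{0,1\}$ has loss $\mathbf 1\{y\ne b\}$, and a pass has loss $\theta$. A voter's weight is $\exp(-\text{its total loss})$.

### 4.2 Algorithm and Guarantees

> **Algorithm 1: Handover with accounts.** At candidate $x_t$:
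>
> 1. If its fine cube has survivors and their values $S(q(x_t))$ span an interval of length at most $\tau$, answer the midpoint.
> 2. Otherwise, if for some $b$ all accounts $(A,b)$ with $x_t\in A$ are cleared, answer $b$.
> 3. Otherwise, take the option with the largest total weight among the voters of its coarse cube. If this is $b\in\{0,1\}$, book the coming label to one uncleared account $(A,b)$ with $x_t\in A$. If it is a pass, book nothing. In both cases, ask the expert and update the survivors, balances and weights.

**Theorem 4.1 (Minimax handover cost).** Under Assumptions 2.1 and 2.2,

$$
c\Big(E+\frac{B^m}\tau\Big)\log\frac1\delta\;\le\;Q^\star\;\le\;C\Big(E\Lambda_0^p+\frac{B^m}\tau\Big)\Lambda .
$$

Algorithm 1 is reliable and attains the upper bound.

For fixed $\tau$ and large $B$, the second term dominates whenever $\beta>1$. The bounds then match up to constants at $\delta=1/B$. For example, the linear, SE and Matérn-$5/2$ kernels all give $Q^\star=\Theta(B^{(d+1)/2}\log B)$.

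The lower bound does not need a contrived expert. Let $F\in C^2(\mathcal X)$ have a unique minimiser $x^\circ$, lying in the interior and with positive definite Hessian. Let $\mathcal D\subset\mathcal X$ be any finite set within distance $1/B$ of every point of $\mathcal X$. The *best-first stream* presents $\mathcal D$ in non-decreasing order of $F$, repeating each point until it is answered.

**Theorem 4.2 (Every decisive expert is slow).** Let $\beta>1$, let $U$ be a neighbourhood of $x^\circ$, and allow $c,B_0$ to depend on $F$ and $U$. Suppose $\log(1/\tau)\le cB$. Let $g\in\mathcal B$ satisfy $|g|\ge a\ge\log(1/\tau)$ on $U$. If a reliable rule hands over within $Q$ labels for $g$ on the best-first stream, then

$$
Q\ge c\min\Big\{e^a,\ \frac{B^m}\tau\log\frac1\delta\Big\}.
$$

In particular, fix any shape $g_0$ in the RKHS with $g_0(x^\circ)\ne0$. The expert $sg_0$ requires $\Omega(s^m)$ labels as the accuracy coefficient $s$ grows, even if the rule knows its norm exactly.

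Next, let $Q^\star(a)$ be defined like $Q^\star$, but require the label bound only for experts with $\|g\|_\infty\le a$. Reliability is still required on all of $\mathcal B$.

**Theorem 4.3 (Cost at every amplitude).** For the linear and SE kernels and every $a\ge0$,

$$
c\;\le\;\frac{Q^\star(a)}{\tau^{-2}+\min\{e^a,\;B^{(d+1)/2}/\tau\}}\;\le\;C\Lambda_0^p\Lambda .
$$

Algorithm 1 attains the upper bound without knowing $a$.

As the amplitude grows, the cost is first flat, then exponential, and then flat again.

Finally, an *interview* adaptively asks for labels at points of its own choice, stops, and supplies an answer for every $x\in\mathcal X$. Define $Q^{\rm int}$ for interviews as in Definition 2.3.

**Theorem 4.4 (Interviews).** For the SE and Matérn kernels,

$$
c\Big(E+\frac{B^{d/\beta}}\tau\Big)\log\frac1\delta\;\le\;Q^{\rm int}\;\le\;C\Big(E\Lambda_0^p+\frac{B^{d/\beta}}\tau\Lambda_0\Big)\Lambda .
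$$

For the linear kernel, both bounds hold without the terms containing $B^{d/\beta}$.

The upper bounds are proved in App. B and the lower bounds in App. C.

**Table 1.** Kernel-specific minimax label counts, up to logarithmic factors.

| Kernel | Labels at candidates | Interview |
|---|---|---|
| Linear | $\tau^{-2}+B^{(d+1)/2}/\tau$ | $\tau^{-2}$ |
| SE | $\tau^{-2}+B^{(d+1)/2}/\tau$ | $\tau^{-2}+B^{d/2}/\tau$ |
| Matérn, $\nu>2$ | $E+B^{(d+1)/2}/\tau$ | $E+B^{d/2}/\tau$ |
| Matérn, $1<\nu<2$ | $E+B^{1+(d-1)/\nu}/\tau$ | $E$ |
| Matérn, $\nu<1$ | $E$ | $E$ |

### 4.3 Related Works

**Handover and selective sampling.** The closest work is [1]. It gives no lower bound, and its Matérn guarantee needs $\nu=\Omega(d^2)$. Definition 2.3 is an instance of "knows what it knows" learning [2]. Sekhari et al. [3] bound queries for general classes through the eluder dimension. They assume a curvature lower bound on the link, which here is of order $e^{-B}$. Réveillard et al. [4] use convex hulls to save calls to a noiseless expert on i.i.d. queries, and observe that adversarial queries force linear regret in their model.

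**Saturated logistic models.** Dong et al. [5] relate the difficulty of steep logistic bandits to the geometry of the actions. Bakhtiari et al. [6] prove a lower bound on the logistic eluder dimension that is exponential in $\min\{B,d\}$. Metelli et al. [7] remove the worst-case curvature from the leading regret term of kernelised models. These works do not determine a label complexity in $B$ at fixed dimension.

**Techniques.** The tests of Sec. 3.1 follow Huber [8] and Birgé [9], and App. B.1 adapts the counting argument of Russo and Van Roy [10]. Partitioning for Matérn kernels appears in [11]. The voting step is weighted majority [12], and the lower bound of order $E$ uses the standard bump construction [13]. Lemma 3.2 is in the spirit of Dudley's approximation of convex bodies [14]. To our knowledge, that lemma, the accounts built on it, and the matching bounds involving $B^m/\tau$ are new.

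## 5 Discussion

**No-harm guarantee.** The regret proof of [1] uses only the confidence bounds for the objective and the no-harm test. Algorithm 1 can therefore replace COBOL's query test without affecting that guarantee.

**Why decisiveness costs labels.** Repeated rejections show that $g$ is large at a point, but say little about how large. Such one-sided information can be averaged, but it cannot be extrapolated by high-order interpolation, which needs negative weights. With a smooth kernel, each certified point settles a region about $B^{-1/2}$ wide and only $B^{-1}$ deep. A best-first stream meets $B\cdot B^{(d-1)/2}$ such regions.

**Limitations.** The dimension is fixed and a bound on $B$ is known. Algorithm 1 enumerates finite nets, and we have not evaluated it empirically. The lower bounds concern rules that answer every candidate eventually. We do not claim that COBOL's own trajectory is a best-first stream.

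## 6 Conclusion

A more decisive expert must stay longer. For smooth kernels, the additional cost is of order $B^{(d+1)/2}/\tau$, up to a logarithm, and further smoothness does not lower it. Questioning the expert away from the optimiser's candidates lowers it by a polynomial factor.

# Appendix

We repeatedly use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches $e^\alpha$ with probability at most $e^{-\alpha}$.

## A Proofs for Section 3

### A.1 Smoothness and Finite Nets

The Matérn RKHS consists of the restrictions to $\mathcal X$ of functions in $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norms [15, Ch. 10]. By Cauchy–Schwarz, each $g\in\mathcal B$ has an extension such that, for every $\psi\ge0$,

$$
\int|\hat g|\,\psi\le CB\Big(\int\psi(\omega)^2(1+|\omega|)^{-2\nu-d}\,d\omega\Big)^{1/2}. \tag{2}
$$

**Smoothness.** For $\nu>1$, take $\psi=|\omega|$ and $\psi=\min\{s|\omega|,s^2|\omega|^2\}$ with $s=|y-x|$. This gives, for some $M=CB$,

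$$
|\nabla g|\le M,\qquad |g(y)-g(x)-\nabla g(x)^\top(y-x)|\le M|y-x|^\beta. \tag{3}
$$

For $\nu<1$, taking $\psi=\min\{1,s|\omega|\}$ gives $|g(y)-g(x)|\le M|y-x|^\beta$.

For the SE kernel, the reproducing property bounds every $n$-th directional derivative by $B\ell^{-n}\sqrt{(2n-1)!!}$. Hence (3) holds. It also holds for the linear kernel.

**Coarse cubes.** Set $r=1/\lceil((5+8d)M)^{1/\beta}\rceil$. On each coarse cube, $g$ is within $dMr^\beta\le1/8$ of an affine function with coefficients at most $CB$. Rounding the coefficients gives the voters.

**Fine cubes.** We first approximate $g$ within $\epsilon/2$ by a polynomial.

- *Linear.* Take $J=1$ and $D=d+1$.
- *SE.* The Taylor polynomial of degree $n-1$ has error at most $B(\sqrt{2d}/\ell)^n/\sqrt{n!}$ on $\mathcal X$. This is at most $\tau/(96n^d)$ for $n=\lceil C\Lambda_0\rceil$. Thus $J=1$ and $D\le n^d$ suffice.
- *Matérn.* Let $n=\lfloor\nu\rfloor+1$, and split $g$ at frequency $1/h$. By (2), the high-frequency part is at most $CBh^\nu$, and the low-frequency part has $n$-th derivatives at most $CBh^{\nu-n}$. On a cube of side $h$, a polynomial of degree $n-1$ therefore has error at most $CBh^\nu$. Take $h\asymp(\tau/B)^{1/\nu}$ small enough. Here $D\le C$.

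This proves (1). Let $\mathcal N_I$ be an $\epsilon/2$-net of the ball of radius $B+1$ in $V$, under the supremum norm on $I$. It can be chosen with at most $(1+4(B+1)/\epsilon)^D$ elements.

### A.2 Proof of Lem. 3.1

Fix $I$ and $q$, and let $u,u'$ correspond to the pair $(q_I^*,q)$ at $x_s$. If $u<u'$, then $g(x_s)\le u$ and $R_s$ is increasing in $y_s$. So, conditionally on the past and $x_s$,

$$\mathbb E\,e^{R_s}\le\sum_yP_u(y)\sqrt{P_{u'}(y)/P_u(y)}=1-H_s\le e^{-H_s}.$$

The case $u>u'$ is symmetric, and the case $u=u'$ is trivial. Thus $\exp\sum_s(R_s+H_s)$ is a supermartingale. By a union bound, with probability at least $1-\delta/4$,

$$\sum_sR_s(q_I^*,q)+\sum_sH_s(q_I^*,q)<\alpha$$

for all $I$, all $q$ and all times. In particular, $q_I^*$ survives. Since $R_s$ is antisymmetric, every survivor $q$ has $\sum_sR_s(q_I^*,q)>-\alpha$. The claim follows. ∎

### A.3 Proof of Lem. 3.2

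If $\beta<1$, take the coarse cubes. Suppose $\beta>1$.

**The family.** For each $\rho=2^ir\le r^{2-\beta}$ with integer $i\ge0$, let $\Gamma_\rho$ consist of the points of $r\mathbb Z^d\cap[-2,3]^d$ with at least one coordinate in $\rho\mathbb Z$. Then $|\Gamma_\rho|\le C/(\rho r^{d-1})$. Let $\mathcal A$ consist of the sets

$$\{y\in\mathcal X:|y-z|^2\le nr^2\},\qquad z\in\Gamma_\rho,\quad n\in\mathbb Z,\quad 0\le n\le1+25d\rho^2/r^2 .$$

Summing over $\rho$ gives

$$|\mathcal A|\le C\sum_\rho\rho\, r^{-d-1}\le Cr^{1-\beta-d}\le CB^m.$$

**Choosing a ball.** Fix $g$ and $x$. Put $v=-\nabla g(x)/(2Mr^{\beta-2})$, so that $|v|\le r^{2-\beta}/2$. Write $u=y-x$. From (3) and $|u|^\beta\le r^\beta(1+|u|^2/r^2)$,

$$g(y)-g(x)\le Mr^\beta+Mr^{\beta-2}\big(|u|^2-2u^\top v\big). \tag{4}$$

If $|v|_\infty<4r$, take $\rho=r$ and $\lambda=1/2$. Otherwise take $\rho$ with $4\rho\le|v|_\infty<8\rho$. As $\lambda$ ranges over $[1/4,1/2]$, one coordinate of $x+\lambda v$ then traverses an interval of length at least $\rho$. Choose $\lambda$ so that this coordinate lies in $\rho\mathbb Z$.

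In both cases, rounding to $r\mathbb Z^d$ gives a centre $z=x+\lambda v+w\in\Gamma_\rho$ with $|w|\le\sqrt d\,r$ and $|z-x|\le5\sqrt d\,\rho$. Let $A$ be the ball about $z$ with $n=\lceil|x-z|^2/r^2\rceil$. It belongs to $\mathcal A$ and contains $x$.

**Bounding $g$ on the ball.** For $y\in A$ we have $|y-z|^2\le|x-z|^2+r^2$. Hence

$$|u|^2-2\lambda u^\top v\le r^2+2u^\top w\le(1+2d)r^2+|u|^2/2 .$$

Since $1/4\le\lambda\le1/2$, this implies $|u|^2-2u^\top v\le4(1+2d)r^2$. By (4), $g(y)-g(x)\le(5+8d)Mr^\beta\le1$. ∎

### A.4 Proof of Lem. 3.3

Call $(A,b)$ *bad* if a label differs from $b$ with probability at least $\tau/e$ at every point of $A$. For a label booked to a bad account,

$$\mathbb E\,e^{\theta-\mathbf 1\{y\ne b\}}\le\exp\big(\theta-(1-e^{-1})\tau/e\big)\le1 .$$

So the probability that any bad account is ever cleared is at most $2|\mathcal A|e^{-\alpha'}=\delta/4$.

Suppose $|b-S(g(x))|>\tau$. Apply Lemma 3.2 to $g$ if $b=1$, and to $-g$ if $b=0$. Since $S(u-1)\ge S(u)/e$, this yields a bad account $(A,b)$ with $x\in A$. ∎

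## B Proofs of the Upper Bounds

We work on the events of Lemmas 3.1 and 3.3. An answer in step 1 has error at most $\tau/2+\epsilon/4\le\tau$. An answer in step 2 has error at most $\tau$. Hence Algorithm 1 is reliable.

### B.1 Bound Labels at Moderate Logits

**Lemma B.1.** Suppose labels are requested only where step 1 gives no answer. On the event of Lemma 3.1, the number $N(a)$ of labels at points with $|g|\le a$ satisfies

$$N(a)\le CE\Lambda_0^p\Lambda\,(1+\tau^2e^a).$$

*Proof.* Fix a fine cube $I$ and an integer $j\ge0$. Consider the labelled rounds with $x_t\in I$ and $j\le|q_I^*(x_t)|<j+1$. In each, some survivor $q_t$ has $|S(q_t(x_t))-S(q_I^*(x_t))|>\tau/2$. Put $h_t=q_t-q_I^*$. Since $e^{-|u|}/4\le S'(u)\le e^{-|u|}$,

$$|h_t(x_t)|\ge\Delta:=\min\{1,\tau e^j/6\}.$$

Let $\xi=\Delta/(2D)\ge4\epsilon$. Among these rounds, say that $s<t$ *conflicts* with $t$ if $|h_t(x_s)|>\xi$.

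*Few conflicts.* In a conflict, the interval between the moved values $u,u'$ contains a subinterval of length $\xi/2$ within distance $1$ of $q_I^*(x_s)$. Let $\vartheta(u)=\arcsin\sqrt{S(u)}$, so that $\vartheta'=\sqrt{S'}/2$. Then

$$H_s(q_I^*,q_t)=1-\cos\big(\vartheta(u)-\vartheta(u')\big)\ge ce^{-j}\xi^2 .$$

By Lemma 3.1, each round conflicts with at most $C\alpha e^j/\xi^2$ earlier rounds. Greedy colouring therefore splits the rounds into at most $C\alpha e^j/\xi^2$ conflict-free classes.

*Short classes.* Let $t_1<\dots<t_n$ be one class. Define the symmetric convex bodies

$$K_i=\{h\in V:\ \sup_I|h|\le2B+2,\ \ |h(x_{t_l})|\le\xi\text{ for all }l\le i\}.$$

Then $\pm h_{t_i}\in K_{i-1}$. Slice $K_{i-1}$ by the value of $h(x_{t_i})$, normalising so that the slice volumes integrate to $\operatorname{vol}K_{i-1}$. By the Brunn–Minkowski inequality, the central slice has the largest volume, say $\sigma$. Thus $\operatorname{vol}K_i\le2\xi\sigma$. The cones from the central slice to $\pm h_{t_i}$ give $\operatorname{vol}K_{i-1}\ge2\Delta\sigma/D=4\xi\sigma$.

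So the volume at least halves at each step. Since $K_n\supset\frac{\xi}{2B+2}K_0$, we get $n\le CD\Lambda_0$.

The pair $(I,j)$ therefore accounts for at most $C\alpha D^3\Lambda_0(e^{-j}\tau^{-2}+e^j)$ labels. Sum over $j\le a+1$ and the $J$ cubes, and use (1) with $\alpha\le CD\Lambda$. ∎

### B.2 Bound Cumulative Queries (Thms. 4.1 and 4.3)

Let $\mathcal L_n$ be the total loss of the options chosen in step 3 over the first $n$ labels. At each label, the sum of all balances changes by $\theta$ minus the loss. This includes passes, for which the change is zero. No balance exceeds $\alpha'+1$, so

$$\theta n\le\mathcal L_n+2|\mathcal A|(\alpha'+1). \tag{5}$$

The chosen option holds at least a third of the weight in its cube. If it suffers loss $l\in[0,1]$, the cube's total weight is multiplied by at most $1-(1-e^{-l})/3\le e^{-l/5}$. In each cube, fix a voter within $1$ of $g$, and let $\mathcal L_n^*$ be the combined loss of these voters. Comparing each cube's total weight with the weight of its fixed voter gives

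$$\mathcal L_n\le5\mathcal L_n^*+Cr^{-d}\log B. \tag{6}$$

The fixed voters pass only where $|g|\le L+2$. Each of their other votes is wrong with conditional probability at most $e^{-L}=\theta/20$. If $Y_n$ counts their wrong votes, then $\exp(Y_n-\theta n/10)$ is a supermartingale. With probability at least $1-\delta/4$, for all $n$,

$$\mathcal L_n^*\le\theta N(L+2)+\theta n/10+\log(4/\delta). \tag{7}$$

Combine (5)–(7), and use $r^{-d}+|\mathcal A|\le CB^m$. This gives

$$n\le10N(L+2)+CB^m\Lambda/\tau .$$

Since $\tau^2e^{L+2}\le C$, Lemma B.1 yields the upper bound of Theorem 4.1. The total failure probability is at most $3\delta/4$.

If $\|g\|_\infty\le a$, we also have $n\le N(a)$. Taking the smaller of the two bounds gives the upper bound of Theorem 4.3. ∎

### B.3 Bound the Length of an Interview (Thm. 4.4)

If $\beta<1$, then $m=d/\beta$. It suffices to feed Algorithm 1 points at which it would ask, until none remains.

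Let $\beta>1$. Split each coarse cube into $d!$ simplices. For the linear kernel, split $\mathcal X$ itself instead. On each simplex, $g$ is within $1/8$ of an affine function $q$.

**Tests.** To *test* a point, take $\lceil C\Lambda/\tau\rceil$ labels there. The test *succeeds* if the fraction of zeros is at most $\tau/4$. Test all vertices. On every edge with one successful and one failed endpoint, bisect until a successful and a failed point are within distance $1/M$.

This uses at most $CB^{d/\beta}\log B$ tests, or $C\log B$ for the linear kernel. By Chernoff bounds, with probability at least $1-\delta/4$, every success implies $S(-g)\le\tau/2$ and every failure implies $g<\log(8/\tau)$.

**Hulls.** In each simplex, answer $1$ on the convex hull of its successful points. By the affine approximation, $S(-g)\le e^{1/4}\tau/2\le\tau$ there.

We claim that this hull contains the part of the simplex where $q\ge a:=\log(8/\tau)+2$. That part is a polytope, and each of its vertices $x$ lies on an edge $[v,v']$ of the simplex with $q(v)\ge a$. The test at $v$ succeeded. If the test at $v'$ also succeeded, then $x$ is in the hull. Otherwise, bisection found a successful point $w$ on the edge with $q(w)<\log(8/\tau)+1+1/8<a$. Since $q$ is affine, $x\in[v,w]$. This proves the claim.

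**The remainder.** Repeat the procedure with the labels exchanged. All points still unanswered have $|g|\le a+1$. Start the local confidence sets afresh, and ask at any such point where step 1 gives no answer, until none remains. By Lemma B.1, this takes at most $CE\Lambda_0^p\Lambda$ labels. ∎

## C Proofs of the Lower Bounds

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. For Matérn kernels, Sobolev scaling gives $\|\chi((\cdot-z)/s)\|_k\le Cs^{-\nu}$ for $s\le1$. Polynomials of degree at most two with bounded coefficients have bounded Matérn norm on $\mathcal X$. Let $\bar x=(1,\dots,1)$, so that $k(\bar x,\bar x)=1$ for all our kernels.

### C.1 The Estimation Term

We choose a set $\mathcal Z$ of at least $c\tau^2E$ targets and functions $g_z\in\mathcal B$ with

$$g_z(z)=16\tau,\qquad\sum_{z\in\mathcal Z}g_z(x)^2\le C\tau^2\quad\text{for all }x.$$

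For the linear and SE kernels, take the single function $16\tau k(\cdot,\bar x)$. For Matérn kernels, take bumps $16\tau\chi((\cdot-z)/s)$ with disjoint supports and $s=C(\tau/B)^{1/\nu}$. Note that $S(16\tau)>1/2+2\tau$.

Present each target until it is answered, or run the interview. Suppose the procedure hands over within $Q$ labels when $g=0$, and stop it at its $(Q+1)$-th request. Consider the event that $z$ has received an answer within $\tau$ of $1/2$. It has probability at least $1-2\delta$ under $g=0$ and at most $\delta$ under $g_z$.

Since $\mathrm{KL}(P_0\|P_u)\le u^2/8$, the chain rule and data processing give

$$\tfrac18\,\mathbb E_0\sum_sg_z(x_s)^2\ge(1-2\delta)\log\tfrac1\delta-\log2\ge\tfrac13\log\tfrac1\delta .$$

Summing over $z$ yields $Q\ge cE\log(1/\delta)$.

For Remark 2.4, apply the same argument at $\bar x$ to $Bk(\cdot,\bar x)$ and $(B-3\gamma)k(\cdot,\bar x)$. Each label contributes divergence at most $C\gamma^2e^{-B}$.

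### C.2 Unanimous Labels

Define $L_0$ by $S(L_0)=1-4\tau$. Then $0\le L_0\le\log(1/\tau)$ and $e^{-L_0}\le8\tau$.

**Lemma C.1.** Let $\mathcal Z$ be a finite set of targets, all of which are answered if only finitely many labels are requested. For each $z\in\mathcal Z$, suppose that all labels preceding the answer at $z$ lie in a fixed set $U_z\ni z$. Suppose that $g\ge a\ge\log(1/\tau)$ on every $U_z$, and that there are $g_z\in\mathcal B$ with

$$g_z(z)=L_0,\qquad\sum_{z:\,x\in U_z}e^{-g_z(x)}\le C_1\tau\quad\text{for all }x. \tag{8}$$

If a reliable procedure hands over within $Q$ labels for $g$, then

$$Q\ge\min\Big\{\frac{e^a}4,\ \frac{|\mathcal Z|}{C_1\tau}\log\frac1{2\delta}\Big\}.$$

*Proof.* Assume $Q\le e^a/4$, and stop once all targets are answered. Let $G$ be the event that at most $Q$ labels are taken, all equal $1$, and every target receives an answer of at least $1-2\tau$. Since $S(g(z))\ge1-\tau$,

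$$\mathbb P_g(G)\ge1-2\delta-Qe^{-a}\ge1/2 .$$

Let $G_z\supset G$ be the event that $z$ receives an answer of at least $1-2\tau$, preceded only by labels equal to $1$. Under $g_z$ this answer is an error. Change measure at the time of that answer, and use $S(u)\ge\exp(-e^{-u})$:

$$
\delta\ge\mathbb P_{g_z}(G_z)=\mathbb E_g\Big[\mathbf 1_{G_z}\prod_s\frac{S(g_z(x_s))}{S(g(x_s))}\Big]\ge\mathbb E_g\Big[\mathbf 1_G\exp\Big(-\sum_se^{-g_z(x_s)}\Big)\Big].
$$

Here $s$ runs over the labels preceding the answer at $z$. Average over $z$ and apply Jensen's inequality and (8). This gives $\delta\ge\frac12\exp(-C_1\tau Q/|\mathcal Z|)$. ∎

### C.3 Proof of Thm. 4.2

Choose a ball $U_0\subset U\cap\mathcal X$ about $x^\circ$, of diameter at most $1$, on which $F$ is strongly convex. The function $g$ has constant sign there, and by symmetry we take it positive. Choose $F_0>F(x^\circ)$ with $\{F<F_0\}\subset U_0$.

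**Targets.** Some interior point of $\{F<F_0\}$ has non-zero gradient, say $\partial_1F\ne0$. Near it, $x\mapsto(F(x),x_2,\dots,x_d)$ is a diffeomorphism. Fix a small closed box in its image, and take a grid in this box with spacings $(K/B,Kr,\dots,Kr)$, where $K=2\sup|\nabla F|+3$. Pull the grid back, and move each point by at most $1/B$ into $\mathcal D$. Call the resulting set $\mathcal Z$.

Define
$$\Psi(x)=(BF(x),\,x_2/r,\,\dots,\,x_d/r).$$
For large $B$ we have $r\ge1/B$, so each move changes $\Psi$ by at most $\sup|\nabla F|+1$. The points $\Psi(z)$ are therefore $1$-separated. Also $\mathcal Z\subset\{F<F_0\}$ and

$$|\mathcal Z|\ge cBr^{1-d}\ge cB^m.$$

The best-first order allows us to take $U_z=\{F\le F(z)\}\subset U_0$.

**Alternatives.** By strong convexity, for $x\in U_z$,

$$\psi_z(x):=\nabla F(z)^\top(z-x)\ge F(z)-F(x)+c|x-z|^2 .$$

Let $c_1>0$ be a small constant. We distinguish three cases.

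- *Linear, or Matérn with $\nu>2$.* Take $g_z=L_0+c_1B\psi_z$.
- *SE.* Take $g_z=k(\cdot,z)(L_0+c_1B\psi_z)$. This is a combination of $k(\cdot,z)$ and its first derivatives in $z$. On $\mathcal X$ we have both $k(x,z)\ge c$ and $k(x,z)\ge1-|x-z|^2/2\ell^2$. The resulting loss of $L_0|x-z|^2/2\ell^2$ is absorbed by the term in $\psi_z$ when $L_0/B$ is small enough.
- *Matérn with $1<\nu<2$.* Take $g_z=L_0+c_1(B\psi_z+\phi_z)$, where
$$\phi_z(x)=\sum_{i\ge0:\,2^ir\le1}2^i\Big(1-\chi\Big(\frac{x-z}{2^ir}\Big)\Big).$$
Then $\phi_z(z)=0$ and $\phi_z(x)\ge|x-z|/r-1$ on $U_0$. Since $\nu>1$, we also have $\|\phi_z\|_k\le C\sum_i2^i(2^ir)^{-\nu}\le CB$.

In every case $g_z(z)=L_0$ and $\|g_z\|_k\le C(L_0+c_1B)\le B$. When $\beta=2$, we have $B|x-z|^2\ge c(|x-z|/r-1)$. So in every case

$$g_z(x)\ge L_0+c\,|\Psi(x)-\Psi(z)|-C\qquad\text{for }x\in U_z .$$

The sum of $e^{-c|\Psi(x)-\Psi(z)|}$ over a $1$-separated set is bounded uniformly in $x$. Hence (8) holds, and Lemma C.1 proves the theorem. ∎

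### C.4 Lower Bounds in Thms. 4.1, 4.3 and 4.4

App. C.1 supplies the first term in each theorem. That term dominates the second if $\beta<1$ or $1/\tau>B^m$. We therefore assume $\beta>1$ and $1/\tau\le B^m$. Then $\log(1/\tau)\le cB$ for $B\ge B_0$. Let $F$ be the squared distance to the centre of $\mathcal X$, and let $U=\mathcal X$.

**Theorem 4.1.** The expert $g=Bk(\cdot,\bar x)$ satisfies $g\ge cB$ on $\mathcal X$. Also
$$B^m\tau^{-1}\log(1/\delta)\le B^{2m+1}\le e^{cB}.$$
Theorem 4.2 now gives the second term.

**Theorem 4.3.** We may assume $\min\{e^a,B^m/\tau\}>\tau^{-2}$. Since $Q^\star(a)$ is non-decreasing, we may also lower $a$ so that $e^a\le B^m/\tau$. Then $2\log(1/\tau)<a\le2m\log B$.

It remains to find $g\in\mathcal B$ with $a-1\le g\le a$ on $\mathcal X$, and to apply Theorem 4.2 with $a-1$. For the linear kernel, take $g\equiv a$. For the SE kernel, take

$$g=a\,\frac{\int_{|z|\le Ca}k(\cdot,z)\,dz}{\int_{\mathbb R^d}k(0,z)\,dz}.$$

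Markov's inequality for the Gaussian distribution gives $a-1\le g\le a$ on $\mathcal X$. The triangle inequality gives $\|g\|_k\le Ca^{d+1}\le B$.

**Theorem 4.4.** For $\nu<2$, the second term is at most $E$. For the SE kernel and for $\nu>2$, let $\mathcal Z$ be a grid in $\mathcal X$ of spacing $B^{-1/2}$. Take $U_z=\mathcal X$ and $g=Bk(\cdot,\bar x)$.

Let $g_z(x)=L_0+c_1B|x-z|^2$, multiplied by $k(x,z)$ in the SE case. In that case $g_z$ is a combination of $k(\cdot,z)$ and its Laplacian in $z$. As in App. C.3, $g_z\in\mathcal B$ and $g_z(x)\ge L_0+cB|x-z|^2$. Hence (8) holds with $|\mathcal Z|\ge cB^{d/2}$, and Lemma C.1 completes the proof. ∎
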